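# The exact smoothness behind uniform quadratic convergence of Gauss-Newton's method

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be continuously differentiable with injective derivative. We show that Gauss-Newton's method satisfies a quadratic error estimate, locally uniformly over the consistent systems $F(x)=F(p)$, if and only if $F'^TF'$ is locally Lipschitz and $F'$ is locally Hölder with exponent $1/2$. Local Lipschitz continuity of $F'$ is equivalent to this estimate together with local uniqueness of the least squares solution for all small residuals. If $F'$ is $\alpha$-Hölder and $\alpha\ne1/2$, then on each relatively compact open set a change of variables, independent of the data and arbitrarily close to the identity, raises the zero-residual order from $1+\alpha$ to $\min\{1+2\alpha,2\}$. For overdetermined systems in two or more unknowns this is best possible, and at $\alpha=1/2$ exactly one logarithm is lost in the worst case.

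## 1. INTRODUCTION

We are concerned with the family of least squares problems

$$\min f_y(x):=\tfrac12\|F(x)-y\|^2,\qquad y\in\mathbb R^m. \tag{1.1}$$

Throughout, $D\subseteq\mathbb R^j$ is open, $m\ge j$, the map $F:D\to\mathbb R^m$ is continuously differentiable, and $J(x):=F'(x)$ is injective for every $x\in D$. Norms are Euclidean or spectral. With the normal matrix $M(x):=J(x)^TJ(x)$, Gauss-Newton's method (GN) reads

$$x_{n+1}=G_y(x_n),\qquad G_y(x):=x-M(x)^{-1}J(x)^T(F(x)-y). \tag{1.2}$$

Its local theory derives two conclusions from a Lipschitz-type condition on $J$: convergence is quadratic when the residual vanishes, and the solution is locally unique when the residual is small. The condition has been refined repeatedly [1, 5, 10, 11, 14]. Argyros, Cho and George [2] obtain both conclusions from center and restricted radius Lipschitz conditions. Under Hölder-type conditions with exponent $\alpha$, the known order is $1+\alpha$ [11], which scalar equations show to be sharp.

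We ask the converse question: *how much of the Lipschitz condition do these two conclusions require?* A single problem says little about $F$ away from its solution, so we let the data $y$ vary and ask for locally uniform estimates. The answers are as follows.

- $(a_1)$ For consistent data, GN has uniform order $1+\gamma$ if and only if $M$ is locally $\gamma$-Hölder and $J$ is locally $\gamma/2$-Hölder. These conditions give an explicit convergence ball that does not depend on the dimensions. They allow quadratic convergence when $J$ is not center Lipschitz at any point.
- $(a_2)$ Uniform order two and local uniqueness for all small residuals are together equivalent to local Lipschitz continuity of $J$. Neither suffices alone.
- $(a_3)$ If $J$ is locally $\alpha$-Hölder, $0<\alpha<1$, $\alpha\neq1/2$, then on each relatively compact open set one change of variables gives uniform order $\min\{1+2\alpha,2\}$.
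- $(a_4)$ For $m>j\ge2$ this order cannot be improved in general. At $\alpha=1/2$ an error $t$ can be reduced to $O(t^2\log(1/t))$ in one step, and there is an $F$ for which no $C^1$ change of variables removes the logarithm.

We know of no earlier form of these statements, but several of the ideas have a history. Conditions that contain the pseudoinverse, similar to Theorem 3.2(c) below, are familiar sufficient conditions from the affine invariant theory of Deuflhard and Heindl [8]. For smooth models, Bates and Watts [3] separate intrinsic curvature from the removable effects of the parametrization. The exponent $1/2$ is a known threshold for isometric immersions: using a quadratic estimate from [6], De Lellis and Inauen [7] recover the Levi-Civita connection of a $C^2$ metric from any $C^{1,\alpha}$ isometric immersion with $\alpha>1/2$. Lemma 2.2 rests on the same quadratic gain, in a finite difference form that includes the endpoint. Coordinates that improve the induced metric are known for Sobolev immersions [15, 16]. Our change of variables uses Bony's paraproduct [4] in the manner of [12].

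Section 2 collects the lemmas. Section 3 treats convergence, uniqueness, the change of variables and optimality.

## 2. AUXILIARY RESULTS

We write $U(a,\rho)$ and $\bar U(a,\rho)$ for open and closed balls, and $C$ for constants that may change from line to line. A map $g$ is called $\gamma$-Hölder if $\|g(x)-g(z)\|\le C\|x-z\|^\gamma$. We allow every $\gamma>0$; for $\gamma>1$ such a map is locally constant.

Let $J^\dagger=M^{-1}J^T$, and let $P=JJ^\dagger$ be the orthogonal projector onto the range of $J$. Put

$$\begin{aligned}
R(x,p)&=F(p)-F(x)-J(x)(p-x), & E(x,p)&=J(x)^\dagger R(x,p),\\
\Delta(x,v)&=F(x+2v)-2F(x+v)+F(x), & \Gamma(x,z)&=J(x)^T[J(z)-J(x)].
\end{aligned}$$

Thus $E(x,p)=G_{F(p)}(x)-p$ is the error after one step for the data $y=F(p)$.

**Lemma 2.1.** *Whenever the points involved lie in a convex subset of $D$,*

$$\Delta(x,v)=\int_0^1[J(x+v+sv)-J(x+sv)]v\,ds, \tag{2.1}$$

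$$R(x,x+v)=\sum_{k\ge1}2^{k-1}\Delta(x,2^{-k}v), \tag{2.2}$$

$$[J(z)-J(x)]v=R(x,z+v)-R(x,z)-R(z,z+v), \tag{2.3}$$

$$\begin{aligned}\Gamma(x,z)v={}&M(x)[E(x,z+v)-E(x,z)]-M(z)E(z,z+v)\\&+[J(z)-J(x)]^TR(z,z+v).\end{aligned} \tag{2.4}$$

*Proof.* Identities (2.1) and (2.3) follow from the definitions. The $n$-th partial sum in (2.2) is $F(x+v)-F(x)-2^n[F(x+2^{-n}v)-F(x)]$, which tends to $R(x,x+v)$. For (2.4), multiply (2.3) by $J(x)^T$ and use $J^TR=ME$. □

**Lemma 2.2.** *Let $\gamma>0$. Suppose that the closed ball with diameter $[x,p]$ lies in $D$, and that for all $a,b$ in this ball*

$$\|M(a)-M(b)\|\le L\|a-b\|^\gamma,\qquad \|J(a)-J(b)\|^2\le H\|a-b\|^\gamma. \tag{2.5}$$

*Then*

$$\|J(x)^TR(x,p)\|\le K\|x-p\|^{1+\gamma},\qquad K:=\frac{2L+3H}{2^\gamma-1}. \tag{2.6}$$

*Proof.* Fix $k\ge1$ and put $v=2^{-k}(p-x)$, $t=\|v\|$, $w=x+v$. Then $\bar U(w,t)$ lies in the given ball. For $a,b\in\bar U(w,t)$ and $d=b-a$, define

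$$\delta(a,b)=\|F(b)-F(a)\|^2-d^TM(w)d.$$

The function $g(s)=J(a+sd)d$ has mean $\bar g=F(b)-F(a)$ on $[0,1]$. Hence

$$\|\bar g\|^2=\int_0^1d^TM(a+sd)d\,ds-\int_0^1\|g-\bar g\|^2ds.$$

The last integral is at most $\int_0^1\|g-J(w)d\|^2ds\le Ht^\gamma\|d\|^2$. Therefore

$$|\delta(a,b)|\le(L+H)t^\gamma\|b-a\|^2. \tag{2.7}$$

Let $\|u\|=t$ and $A_u=F(w+u)-F(w)$. Polarization gives

$$2\langle A_u,A_{\pm v}\rangle=\pm2u^TM(w)v+\delta(w,w+u)+\delta(w,w\pm v)-\delta(w+u,w\pm v).$$

We add these two equations. Since $A_v+A_{-v}=\Delta(x,v)$ and $\|u-v\|^2+\|u+v\|^2=4t^2$, estimate (2.7) yields

$$|\langle A_u,\Delta(x,v)\rangle|\le4(L+H)t^{2+\gamma}.$$

Comparison with $J(w)u$ shows that $\|A_u-J(x)u\|\le2\sqrt H\,t^{1+\gamma/2}$. By (2.1), $\|\Delta(x,v)\|\le\sqrt H\,t^{1+\gamma/2}$. Thus $|\langle J(x)u,\Delta(x,v)\rangle|\le(4L+6H)t^{2+\gamma}$ for every $u$ of length $t$, that is,

$$\|J(x)^T\Delta(x,v)\|\le(4L+6H)t^{1+\gamma}.$$

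Summing over $k$ in (2.2) gives (2.6). □

Fix an even smooth function $\zeta\ge0$ of integral one, supported in the unit ball of $\mathbb R^j$. Let $S_k$, $k\geq 0$, denote convolution with $2^{kj}\zeta(2^k\,\cdot)$. The next estimates are standard.

**Lemma 2.3.** *Let $0<\alpha<1$ and let $g$ be bounded and continuous on $\mathbb R^j$.*

(i) *For $l=0,1,2$ we have $\|(S_kg)^{(l)}\|_\infty\le C2^{kl}\|g\|_\infty$, with $C$ independent of $g$.*

(ii) *If $g$ is $\alpha$-Hölder, then $\|S_kg-g\|_\infty\le C2^{-k\alpha}$ and $\|(S_kg)^{(l)}\|_\infty\le C2^{k(l-\alpha)}$ for $l=1,2$.*

(iii) *If $g'$ exists and is $\alpha$-Hölder, then $g_k=(S_{k+1}-S_k)g$ satisfies*

$$\|g_k^{(l)}\|_\infty\le C2^{k(l-1-\alpha)},\qquad l=0,1,2. \tag{2.8}$$

(iv) *Any series $\sum_k g_k$ of smooth maps satisfying (2.8) converges in $C^1$, and its sum has an $\alpha$-Hölder derivative.*

*Proof.* For (i) and (ii), differentiate the kernel and note that its derivatives have integral zero. In (iii), the cases $l=1,2$ follow from (ii) applied to $g'$. The case $l=0$ follows from Taylor's formula, because the even kernel reproduces affine maps. For (iv), use $\sum_{k\ge0}\min\{2^{-k\alpha},t2^{k(1-\alpha)}\}\le Ct^\alpha$. □

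The last lemma measures the signed areas swept out by a lacunary curve. Series of this kind go back to Young's counterexample in Stieltjes integration [17].

**Lemma 2.4.** *Let $0<\alpha\le1/2$, let $Z_0:\mathbb R\to\mathbb C$ be Lipschitz, and set*

$$Z(s)=Z_0(s)+\sum_{k\ge0}2^{-k\alpha}e^{i2^ks},$$

$$\tau(s,\delta)=\operatorname{Im}\Big[\overline{(Z(s)-Z(s-\delta))}\,(Z(s+\delta)-Z(s))\Big].$$

*Put $\delta_n=2\pi2^{-n}$. There is $\kappa>0$, depending only on $\alpha$, such that every bounded interval $I$ satisfies*

$$\liminf_{n\to\infty}\ \delta_n^{-2\alpha}\int_I\tau(s,\delta_n)\,ds\ge\kappa|I|.$$

*Proof.* The series is $\alpha$-Hölder, so $Z_0$ changes $\tau$ by $O(\delta^{1+\alpha})$ and may be omitted. The terms with $k\ge n$ have period $\delta_n$ and drop out of both increments.

Expand the product of the remaining finite sums. For $k<n$ put $\theta_k=2^k\delta_n\in(0,\pi]$. The $k$-th diagonal term contributes

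$$4\cdot2^{-2k\alpha}\sin^2(\theta_k/2)\sin\theta_k\ge0$$

to $\tau$. For $k=n-2$ this is a fixed positive multiple of $\delta_n^{2\alpha}$. The integrals over $I$ of the other terms have total absolute value at most

$$C\delta_n^2\sum_{l<k<n}\frac{2^{(k+l)(1-\alpha)}}{2^k-2^l}\le C\delta_n^2\sum_{k<n}2^{k(1-2\alpha)}\le Cn\delta_n^{1+2\alpha}=o(\delta_n^{2\alpha}).\qquad\square$$

## 3. LOCAL CONVERGENCE

**Definition 3.1.** GN has *uniform order $1+\gamma$* for $F$ if each point of $D$ has a neighborhood $U$ and a constant $C$ such that

$$\|G_{F(p)}(x)-p\|\le C\|x-p\|^{1+\gamma}\quad\text{for all }x,p\in U.$$

**Definition 3.2.** Problem (1.1) is *locally uniquely solvable* if for each $a\in D$ there are $r,\varepsilon>0$ such that $\bar U(a,r)\subset D$ and, for every $y\in U(F(a),\varepsilon)$, the function $f_y$ has exactly one global minimizer over $\bar U(a,r)$.

We begin with the convergence ball.

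**Theorem 3.1.** *Let $p$ be a stationary point of $f_y$, and put $c=\|F(p)-y\|$ and $\beta=\|J(p)^\dagger\|$. Suppose that (2.5) holds on $U(p,\rho)\subseteq D$ and that $\beta^2(K+L)\rho^\gamma\le1$. Then, for $t=\|x-p\|<\rho$,*

$$\|G_y(x)-p\|\le\frac{\beta^2\big(Kt^{1+\gamma}+c\sqrt H\,t^{\gamma/2}\big)}{1-\beta^2Lt^\gamma}. \tag{3.1}$$

*Let $x_0\in U(p,\rho)$ and $t_0=\|x_0-p\|$.*

(i) *If $c=0$, then GN stays in $U(p,\rho)$ and*

$$\|x_n-p\|\le q^{((1+\gamma)^n-1)/\gamma}\,t_0,\qquad q=\frac{\beta^2Kt_0^\gamma}{1-\beta^2Lt_0^\gamma}<1.$$

*For $\gamma=1$ the condition on the radius is $3\beta^2(L+H)\rho\le1$.*

(ii) *If $\gamma=1$, $8\beta^2(L+H)\rho\le1$ and $\eta:=4c^2\beta^4H<\rho$, then GN stays in $U(p,\rho)$ and $\|x_n-p\|\le\eta+(5/7)^nt_0$. Every stationary point of $f_y$ in $U(p,\rho)$ lies within distance $\eta$ of $p$.*

*Proof.* The least eigenvalue of $M(x)$ is at least $\beta^{-2}-Lt^\gamma>0$. Since $J(p)^T(F(p)-y)=0$,

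$$G_y(x)-p=M(x)^{-1}\big\{J(x)^TR(x,p)-[J(x)-J(p)]^T(F(p)-y)\big\}.$$

The ball with diameter $[x,p]$ lies in $U(p,\rho)$, so Lemma 2.2 gives (3.1).

Write $t_n=\|x_n-p\|$. In case (i) we may assume $t_0>0$. Induction gives $t_n\le t_0$ and $t_{n+1}/t_0\le q(t_n/t_0)^{1+\gamma}$, which is the assertion. In case (ii), (3.1) yields

$$t_{n+1}\le\tfrac37t_n+\tfrac47\sqrt{\eta t_n}\le\tfrac57t_n+\tfrac27\eta.$$

The claims follow, since stationary points are fixed points of $G_y$. □

The hypothesis (2.5) is also necessary.

**Theorem 3.2.** *For every $\gamma>0$ the following are equivalent.*

(a) *GN has uniform order $1+\gamma$ for $F$.*

(b) *$M$ is locally $\gamma$-Hölder and $J$ is locally $\gamma/2$-Hölder.*

(c) *Each point of $D$ has a neighborhood on which $\|J(x)^\dagger[J(z)-J(x)]\|\le C\|z-x\|^\gamma$ for all $x,z$.*

*Proof.* We work in a small ball, on which $M$ and $M^{-1}$ are bounded. There (a) is equivalent to $\|J(x)^TR(x,p)\|\le C\|x-p\|^{1+\gamma}$, and (c) is equivalent to $\|\Gamma(x,z)\|\le C\|x-z\|^\gamma$.

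Lemma 2.2 shows that (b) implies (a). The identities

$$M(z)-M(x)=\Gamma(x,z)-\Gamma(z,x)^T,$$

$$[J(z)-J(x)]^T[J(z)-J(x)]=-\Gamma(x,z)-\Gamma(z,x)$$

show that (c) implies (b).

Assume (a). For every $z$ on the segment $[x,x+2v]$ we have

$$\Delta(x,v)=R(z,x+2v)-2R(z,x+v)+R(z,x),$$

and hence $\|J(z)^T\Delta(x,v)\|\le C\|v\|^{1+\gamma}$. Taking the inner product of (2.1) with $\Delta(x,v)$, we obtain

$$\|\Delta(x,v)\|^2\le C\|v\|^{2+\gamma}.$$

By (2.2), $\|R(x,p)\|\le C\|x-p\|^{1+\gamma/2}$. Now let $x,z$ lie in a smaller ball, and let $v$ be any vector of length $t=\|z-x\|$. Identity (2.3) gives $\|J(z)-J(x)\|\le Ct^{\gamma/2}$. Every term on the right of (2.4) is therefore $O(t^{1+\gamma})$, which proves (c). □

In particular, a uniform order above two forces $M$ to be locally constant, and a uniform order above three forces $F$ to be locally affine. For $m=j$, condition (c) says that $J$ is locally $\gamma$-Hölder. So the halving of the exponent is a gain only for overdetermined systems.

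The rest of the Lipschitz condition is accounted for by uniqueness. The topological step below is a local version of Federer's inequality for sets of positive reach [9].

**Proposition 3.1.** *$J$ is locally Lipschitz if and only if GN has uniform order two and problem (1.1) is locally uniquely solvable.*

*Proof.* Let $J$ be locally Lipschitz. Uniform order two follows from Theorem 3.2. Given $a\in D$, choose $r,\sigma,\ell>0$ such that, on $\bar U(a,r)$, the map $J$ has Lipschitz constant $\ell$ and $\langle J(x)d,J(z)d\rangle\ge\sigma\|d\|^2$ for all $x,z$ and all $d\in\mathbb R^j$.

If $\|y-F(a)\|<\varepsilon$, every minimizer $x$ satisfies $\|F(x)-y\|<\varepsilon$, and so $\sqrt\sigma\|x-a\|\le\|F(x)-F(a)\|<2\varepsilon$. For small $\varepsilon$ it is therefore interior and stationary. For two minimizers $x,z$ and $d=x-z$ we get

$$0=\langle J(x)d,F(x)-F(z)\rangle+\langle[J(x)-J(z)]d,F(z)-y\rangle\ge(\sigma-\ell\varepsilon)\|d\|^2.$$

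Thus $x=z$ when also $\ell\varepsilon<\sigma$.

Conversely, fix $a$ and let $\xi(y)$ be the minimizer in Definition 3.2. By compactness and uniqueness, $\xi$ is continuous and $\xi(F(a))=a$. Put $N=I-P$. For $x$ near $a$, the projector $N(a)$ is injective on the range of $N(x)$. For $y$ near $F(a)$, stationarity places $y-F(\xi(y))$ in the range of $N(\xi(y))$. Hence

$$\Psi(y)=\big(\xi(y),\,N(a)[y-F(\xi(y))]\big)$$

is continuous and injective near $F(a)$. Its target $\mathbb R^j\times\operatorname{range}N(a)$ has dimension $m$. By invariance of domain, its image contains a neighborhood of $(a,0)$.

Consequently there is $\lambda>0$ such that $(x,\lambda N(a)\nu)$ is a value $\Psi(y)$ whenever $x$ is near $a$ and $\nu$ is a unit vector in the range of $N(x)$. This means that $\xi(y)=x$ and $y=F(x)+\lambda\nu$. For $p\in\bar U(a,r)$, minimality gives $\|F(p)-F(x)-\lambda\nu\|\ge\lambda$, or

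$$\langle\nu,R(x,p)\rangle\le\frac{\|F(p)-F(x)\|^2}{2\lambda}.$$

Thus $\|N(x)R(x,p)\|\le C\|x-p\|^2$. Uniform order two gives the same bound for $P(x)R(x,p)=J(x)E(x,p)$. By (2.3), $J$ is Lipschitz near $a$. □

**Example 3.1.** (i) For $F(x)=(x,|x|^{3/2})$ we have $M(x)=1+\frac94|x|$, so GN has uniform order two. For $y=(0,\varepsilon)$, $\varepsilon>0$, the function $f_y$ is even and $0$ is not a minimizer, so uniqueness fails. On the other hand, $F(x)=x+|x|^{3/2}$ is locally uniquely solvable near $0$ and does not have uniform order two.

(ii) Let $\Phi$ and the scalar functions $g_1,\dots,g_r$ have locally Lipschitz derivatives, with $\Phi'$ injective. Cubic penalties for the constraints $g_k\le0$ lead to $F=(\Phi,(g_1)_+^{3/2},\dots,(g_r)_+^{3/2})$. Here $J$ is locally $1/2$-Hölder, and

$$M=\Phi'^T\Phi'+\tfrac94\sum_k(g_k)_+\nabla g_k\nabla g_k^T$$

is locally Lipschitz. Hence GN has uniform order two.

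(iii) Let $F'(s)=(\cos\theta(s),\sin\theta(s))^T$, where $\theta(s)=\sum_{k\ge0}2^{-k/2}\cos2^ks$. Then $M=1$ and $\theta$ is $1/2$-Hölder, so GN has uniform order two. By Hardy's theorem [13], there is no $s$ at which $\theta(s+t)-\theta(s)=o(|t|^{1/2})$. The center Lipschitz condition of [2] therefore fails at every point.

**Raising the order by a change of variables**

By a *change of variables* we mean a $C^1$ diffeomorphism $\phi$ from a nonempty open subset of $D$ onto an open subset of $\mathbb R^j$. It replaces $F$ by $\tilde F=F\circ\phi^{-1}$. A tilde marks the objects that belong to $\tilde F$. We have

$$\tilde J(\phi(x))=J(x)\phi'(x)^{-1},\qquad \tilde J(\phi(x))^\dagger=\phi'(x)J(x)^\dagger,\qquad \tilde P(\phi(x))=P(x). \tag{3.2}$$

For $j=1$ and $\alpha$-Hölder $J$, arc length makes $\tilde M=1$, and Theorem 3.2 gives order $1+2\alpha$. For $j\ge2$ the matrix $\tilde M$ cannot in general be made constant. The next theorem shows that it can still be made twice as regular as $J$, up to the Lipschitz level.

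**Theorem 3.3.** *Let $J$ be locally $\alpha$-Hölder, $0<\alpha<1$. Let $B$ be a bounded open set with $\bar B\subset D$, and let $0<\varepsilon\le1/2$. There is a $C^1$ diffeomorphism $\phi$ of $\mathbb R^j$ with $\|\phi-\mathrm{id}\|_\infty+\|\phi'-I\|_\infty\le\varepsilon$ such that, for all $\tilde x,\tilde p\in\phi(B)$ with $0<\|\tilde x-\tilde p\|\le1/4$,*

$$\|\tilde E(\tilde x,\tilde p)\|\le C\,\omega_\alpha(\|\tilde x-\tilde p\|),\qquad
\omega_\alpha(t)=\begin{cases}t^{1+2\alpha},&\alpha<1/2,\\ t^2\log(1/t),&\alpha=1/2,\\ t^2,&\alpha>1/2.\end{cases} \tag{3.3}$$

*Proof.* Choose a smooth function $\chi$ with compact support in $D$ and equal to one near $\bar B$. Extend $\hat F=\chi F$ and $Q=\chi J^\dagger$ by zero. Then $\hat F'$ and $Q$ are bounded and $\alpha$-Hölder on $\mathbb R^j$. Put $F_k=(S_{k+1}-S_k)\hat F$.

For an integer $k_0\ge0$ and a bounded continuous map $A:\mathbb R^j\to\mathbb R^{j\times m}$, define

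$$\Pi A=\sum_{k\ge k_0}(S_kA)F_k.$$

By Lemma 2.3(i), (iii) and the product rule, the terms satisfy (2.8) with constant $C\|A\|_\infty$. Hence $(\Pi A)'$ is $\alpha$-Hölder, and

$$\|\Pi A\|_\infty+\|(\Pi A)'\|_\infty\le C2^{-k_0\alpha}\|A\|_\infty \tag{3.4}$$

with $C$ independent of $k_0$ and $A$. For large $k_0$, the map $A\mapsto(I+(\Pi A)')Q$ is thus a contraction with factor $1/2$ in the supremum norm. Let $A$ be its fixed point, so that $\|A\|_\infty\le2\|Q\|_\infty$, and set

$$\phi=\mathrm{id}+\Pi A.$$

By (3.4), $\phi$ is as close to the identity as required when $k_0$ is large. It is then a diffeomorphism of $\mathbb R^j$ with $\|x-p\|\le2\|\phi(x)-\phi(p)\|$. We fix such a $k_0$. The fixed point equation reads $A=\phi'Q$, so $A$ is $\alpha$-Hölder.

Fix $x,p\in B$ with $0<t:=2\|\phi(x)-\phi(p)\|\le1/2$, and put

$$\psi(z)=\phi(z)-A(x)\hat F(z).$$

Since $A(x)=\phi'(x)J(x)^\dagger$, formula (3.2) gives

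$$\tilde E(\phi(x),\phi(p))=\psi(x)-\psi(p),\qquad \psi'(x)=0. \tag{3.5}$$

From $\hat F=S_{k_0}\hat F+\sum_{k\ge k_0}F_k$ we get

$$\psi(z)=z-A(x)S_{k_0}\hat F(z)+\sum_{k\ge k_0}w_k(z),\qquad w_k(z)=[S_kA(z)-A(x)]F_k(z).$$

The terms before the sum have a bounded second derivative. On $\bar U(x,t)$ we have $\|S_kA-A(x)\|\le C(t^\alpha+2^{-k\alpha})$. Lemma 2.3(ii), (iii) and the product rule then give, on that ball,

$$\|w_k''\|\le C2^{k(1-2\alpha)}\ \text{ if }2^{-k}\ge t,\qquad \|w_k'\|\le Ct^\alpha2^{-k\alpha}\ \text{ if }2^{-k}<t.$$

Therefore, for $z\in\bar U(x,t)$,

$$\|\psi'(z)\|=\|\psi'(z)-\psi'(x)\|\le C\Big(t+t\sum_{0\le k\le\log_2(1/t)}2^{k(1-2\alpha)}+t^{2\alpha}\Big)\le C\,\frac{\omega_\alpha(t)}t.$$

The constants do not depend on $x$ or $p$. Integrating from $x$ to $p$ and using (3.5) and $\omega_\alpha(t)\le4\omega_\alpha(t/2)$, we obtain (3.3). □

Below order two, the attainable order thus depends only on the tangent spaces of the model.

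**Corollary 3.1.** *Let $0<\gamma<1$ and $a\in D$. Some change of variables near $a$ gives uniform order $1+\gamma$ if and only if $P$ is $\gamma/2$-Hölder near $a$.*

*Proof.* Necessity follows from Theorem 3.2 and (3.2). For sufficiency, first use the change of variables $\phi_0=J(a)^\dagger F$ near $a$. The new derivative at $\phi_0(x)$ is

$$J(x)[J(a)^\dagger J(x)]^{-1}=P(x)J(a)[J(a)^\dagger P(x)J(a)]^{-1},$$

which is $\gamma/2$-Hölder. Now apply Theorem 3.3 with $\alpha=\gamma/2$. □

**The optimality of the order**

Let $j\ge2$. We take $m=j+1$; larger $m$ are covered by appending zero components. For $0<\alpha\le1/2$ define $F_\alpha(x)=(x,h(x))$ on $\mathbb R^j$, where

$$h(x)=\sum_{k\ge0}2^{-k(1+\alpha)}\sin(2^kx_1)\,[\cos(2^kx_2)+\sin(2^kx_2)]. \tag{3.6}$$

Here subscripts on $x$ denote coordinates. By Lemma 2.3(iv), $F_\alpha'$ is $\alpha$-Hölder.

Call a line parallel to the first axis *dyadic* if $x_2/2\pi$ is a dyadic rational on it. Every nonempty open set meets such a line. Along it, with $s=x_1$, the function $Z=\partial_1h+i\partial_2h$ has the form required in Lemma 2.4, with a trigonometric polynomial $Z_0$.

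**Theorem 3.4.** *Let $j\ge2$. For $0<\alpha\le1/2$, no change of variables gives $F_\alpha$ a uniform order greater than $1+2\alpha$. No change of variables gives the analytic map $x\mapsto(x,\sqrt{1-\|x\|^2})$, $\|x\|<1$, a uniform order greater than two.*

*Proof.* Suppose that a change of variables gives $F_\alpha$ uniform order $1+\gamma$. By Theorem 3.2 and (3.2), $P$ is $\gamma/2$-Hölder on some ball. The last column of $I-P$ is $(-\nabla h,1)/(1+\|\nabla h\|^2)$, so $\nabla h$ is $\gamma/2$-Hölder there too. Hence $\tau(s,\delta)=O(\delta^\gamma)$ on an interval of a dyadic line, and Lemma 2.4 forces $\gamma\le2\alpha$.

For the second map, an order above two would make $\tilde M$ locally constant. After a linear substitution, $\tilde F$ would be a $C^1$ local isometry from Euclidean space to the sphere. It would preserve lengths and volumes, whereas small geodesic balls on the sphere have less than the Euclidean volume. □

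Finally, the logarithm in (3.3) is needed. In particular, Corollary 3.1 is false for $\gamma=1$.

**Theorem 3.5.** *Let $j\ge2$ and $F=F_{1/2}$. There is no change of variables, on any nonempty open set, for which*

$$\sup_{\|x-p\|\le t}\|\tilde E(x,p)\|=o\big(t^2\log(1/t)\big)\quad\text{as }t\to0. \tag{3.7}$$

*Moreover, after any change of variables, the points $p$ at which $\|\tilde E(x,p)\|=O(\|x-p\|^2)$ as $x\to p$ form a meager set.*

*Proof.* Suppose that $\phi$ satisfies (3.7). We work in a small ball, centered at a point $a$ of a dyadic line, on which $\phi$ is bi-Lipschitz. Put

$$X(x)=\phi'(x)^{-1},\qquad V(x)=\tilde J(\phi(x))=J(x)X(x),\qquad \nu(x)=\frac{(-\nabla h(x),1)}{\sqrt{1+\|\nabla h(x)\|^2}},$$

and write $t=\|z-x\|$.

*Step 1: the increments of $V$.* Their normal part is

$$\nu(x)^T[V(z)-V(x)]=\frac{[\nabla h(z)-\nabla h(x)]^TX(z)}{\sqrt{1+\|\nabla h(x)\|^2}}=O(t^{1/2}). \tag{3.8}$$

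By (3.7), $\tilde F$ has uniform order $3/2$. Theorem 3.2(c) shows that the tangential part $P(x)[V(z)-V(x)]$ is also $O(t^{1/2})$. Thus $V$ and its upper block $X$ are $1/2$-Hölder. So is $\tilde J$, and therefore $\tilde R=O(t^{3/2})$. Applying (2.4) to $\tilde F$ and using (3.7), we obtain, uniformly on a smaller ball,

$$\|V(x)^T[V(z)-V(x)]\|+\|P(x)[V(z)-V(x)]\|=o\big(t\log(1/t)\big). \tag{3.9}$$

*Step 2: the twist of two tangent fields.* Let $e_1,e_2$ be the first two coordinate vectors. For $l=1,2$ put $v_l=X\phi'(a)e_l$ and $V_l=V\phi'(a)e_l$, so that $v_l(a)=e_l$. Restrict all functions to the dyadic line through $a$, parametrized by $s=x_1$. Define

$$W(s,s')=\langle V_1(s),V_2(s')\rangle-\langle V_2(s),V_1(s')\rangle.$$

Since $W(s,s)=0$, estimate (3.9) gives, uniformly for $s$ near $a_1$,

$$W(s,s+\delta)=o\big(\delta\log(1/\delta)\big). \tag{3.10}$$

Write $d^-g=g(s)-g(s-\delta)$ and $d^+g=g(s+\delta)-g(s)$. By bilinearity,

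$$\begin{aligned}\Theta(s,\delta)&:=W(s-\delta,s)+W(s,s+\delta)-W(s-\delta,s+\delta)\\&=\langle d^-V_1,d^+V_2\rangle-\langle d^-V_2,d^+V_1\rangle.\end{aligned}$$

Split each increment into its tangential and normal parts at $s$. By (3.9), the tangential parts contribute $O(\delta^2\log^2(1/\delta))$. By (3.8) and the Hölder continuity of $X$,

$$\langle\nu(s),d^\pm V_l\rangle=\frac{\langle d^\pm\nabla h,v_l(s)\rangle}{\sqrt{1+\|\nabla h(s)\|^2}}+O(\delta).$$

Only the first two components of $\nabla h$ can be nonzero. The product rule for $2\times2$ determinants therefore gives

$$\Theta(s,\delta)=\mu(s)\tau(s,\delta)+O(\delta^{3/2}),\qquad \mu=\frac{(v_1)_1(v_2)_2-(v_1)_2(v_2)_1}{1+\|\nabla h\|^2}. \tag{3.11}$$

*Step 3: the twist accumulates over the scales.* The function $\mu$ is continuous, $\mu(a_1)>0$, and $|\tau(s,\delta)|\le C_0\delta$ for some $C_0$. Choose a short interval $I$ about $a_1$ on which $C_0|\mu-\mu(a_1)|\le\kappa\mu(a_1)/2$. By Lemma 2.4 and (3.11), there is $\kappa_1>0$ such that

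$$\int_I\Theta(s,\delta_n)\,ds\ge\kappa_1\delta_n\quad\text{for all large }n. \tag{3.12}$$

Put $Y_n=\delta_n^{-1}\int_IW(s,s+\delta_n)\,ds$. By (3.10), $Y_n=o(n)$. Also by (3.10), translating $I$ by $\delta_n$ changes the integral of each of the three terms of $\Theta(s,\delta_n)$ by $O(n\delta_n^2)$. Since $\delta_{n-1}=2\delta_n$,

$$\int_I\Theta(s,\delta_n)\,ds=2\delta_n(Y_n-Y_{n-1})+O(n\delta_n^2).$$

With (3.12), this gives $Y_n-Y_{n-1}\ge\kappa_1/4$ for all large $n$, which contradicts $Y_n=o(n)$. Hence (3.7) is impossible.

For the last assertion, fix any change of variables and a closed ball $\bar B$ in the domain of $\tilde F$. The sets

$$B_k=\{p\in\bar B:\ \|\tilde E(x,p)\|\le k\|x-p\|^2\text{ for all }x\in\bar B\},\qquad k=1,2,\dots,$$

are closed, and by the first assertion they have empty interior. Since $\tilde E$ is bounded on $\bar B\times\bar B$, their union contains every point of $\bar B$ at which the quadratic estimate holds. Countably many such balls cover the domain. □

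**Remark 3.1.** The conditions in [2, 5, 10, 11] are imposed at one solution, and for a single problem they are not comparable with (2.5). However, by Theorem 3.2, any hypothesis that yields the one-step quadratic estimate with locally uniform constants implies (2.5) locally, with $\gamma=1$. If the estimate is only known at each $p$, with a constant depending on $p$, then Baire's theorem applied to the sets $B_k$ gives the same conclusion on a dense open subset of $D$.

Under a Hölder condition, Theorem 3.3 improves the order $1+\alpha$ for every $0<\alpha<1$, at the price of a change of variables that depends on the model but not on the data. We make no claim about the cost of computing this change of variables, or about the optimality of the numerical constants in Theorem 3.1.
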